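# The Newton–GMBACK Method Can Converge Superlinearly with a Fixed Krylov Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–GMBACK method takes as its step the vector with the smallest backward error in a Krylov subspace. We keep the dimension $m$ of this subspace fixed and ask whether the backward errors can still tend to zero. We work in exact arithmetic and assume that, at the solution, the Jacobian is Hölder continuous and symmetric positive definite, with $d>m$ distinct eigenvalues. Newton–GMRES and Newton–MINPERT then converge only linearly when started close enough to the solution along almost any direction.

Newton–GMBACK behaves differently. Whenever $m+1\le d\le 2m-2$, there is a nonempty open set of spectra for which it converges $q$-superlinearly along an open set of directions, with errors $\exp(-ck^2+O(k))$. For $d=m+1\ge3$ we prove two further results. Affine problems have an open cone of superlinearly convergent starting points for every spectrum. Nonlinear problems converge superlinearly along almost every direction if the Lagrange basis polynomials of the spectrum are large enough at the origin. This holds, for example, when the condition number is below an absolute constant $\kappa_0>1$.

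**Key words:** Nonlinear systems, Newton–Krylov methods, backward errors, GMBACK, GMRES, MINPERT, superlinear convergence.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R^N$, and fix an integer $m\ge1$. We study the equation $F(y)=0$ under the following conditions, which are assumed throughout.

**(C1)** $F(y^*)=0$, and near $y^*$ the mapping $F$ is differentiable with $\|F'(y)-F'(y^*)\|\le L\|y-y^*\|^p$ for some $p\in(0,1]$.

**(C2)** $A=F'(y^*)$ is symmetric positive definite, with distinct eigenvalues $\mu_1<\dots<\mu_d$, where $d>m$.

The multiplicities are arbitrary, and $F'(y)$ need not be symmetric for $y\ne y^*$.

Write $\mathcal K_m(A,b)=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$. With zero initial guess, Kasenally's solver GMBACK [2] minimizes $\|b-As\|/\|s\|$ over this subspace. The quotient is the norm of the smallest $\Delta$ with $(A-\Delta)s=b$. Applying the solver to each Newton system gives the iteration

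$$
\text{(NGB)}\qquad
\begin{aligned}
&A_k=F'(y_k),\qquad b_k=-F(y_k),\\
&\sigma_k=\min\{\|b_k-A_ks\|/\|s\| : 0\neq s\in\mathcal K_m(A_k,b_k)\},\ \text{attained at } s_k,\\
&y_{k+1}=y_k+s_k .
\end{aligned}
$$

Newton–GMRES minimizes $\|b_k-A_ks\|$ instead [4], and Newton–MINPERT minimizes $\|b_k-A_ks\|^2/(1+\|s\|^2)$ [3].

Cătinaş [1] compared these three methods. He showed that convergent Newton–GMBACK iterates have order $1+p$ if $\sigma_k=O(\|b_k\|^p)$. In his experiment on the Bratu problem with $m=10$, however, $\sigma_k$ stayed between $0.01$ and $0.06$. This leads to our question. *Can the backward errors tend to zero when $m$ is fixed and too small for the subspaces to contain the Newton step?*

The classical minimizing solvers suggest that they cannot. Steepest descent and restarted conjugate gradients converge no faster than linearly unless they terminate [5], [6]. The same holds for restarted GMRES on normal matrices [7]. For a symmetric matrix of order $m+1$, the residual directions of restarted GMRES repeat after two cycles [8]. The limiting directions of these methods were recently studied in [9]. For GMBACK, the recent bounds [10], [11] describe a single solve as $m$ grows. We know of no result on superlinear convergence with $m$ fixed.

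Superlinear convergence is known for some methods that delay or reuse step sizes, beginning with [12] and [13]. On quadratics, Gu proved doubly exponential convergence of cyclic steepest descent from almost every point when the cycle is long enough [14]. He also proved superlinear convergence on open sets for a method that uses earlier Ritz values, in dimensions up to $2m$ [15]. Acceleration through a changing inner product was observed in [16, Example 4]. The iteration (NGB) uses none of these devices. It minimizes the same error measure at every step, and its residual norm agrees with that of GMRES to first order (Lemma 2.1).

We show that the answer is nevertheless positive. Section 2 analyzes one step. Section 3 gives a criterion for superlinear convergence, with the exact rate, and verifies it on open sets of spectra for $m+1\le d\le2m-2$. Section 4 treats $d=m+1\geq 3$: first all spectra for affine $F$, then almost all directions under a spectral condition. Section 5 deals with Newton–GMRES and Newton–MINPERT, and Section 6 contains examples.

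Norms are Euclidean unless indicated. We put $\kappa=\mu_d/\mu_1$ and denote by $P_l$ the spectral projector of $A$ for $\mu_l$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. In statements about a sequence of iterates, the constants may depend on $y_0$ but not on $k$. A property holds **along the direction** $h\ne0$ if, for all sufficiently small $t>0$, the iterates from $y_0=y^*+th$ are well defined and have that property.

## 2 One Step of the Newton–GMBACK Method

For $b\neq0$ put

$$
w_l=\|P_lb\|^2,\qquad \omega(b)=\min_l\frac{\|P_lb\|}{\|b\|},\qquad \bar s=A^{-1}b,\qquad n_l=\frac{\|P_l\bar s\|^2}{\|\bar s\|^2}.
$$

The residuals $b-As$ with $s\in\mathcal K_m(A,b)$ are the vectors $\varphi(A)b$ with $\deg\varphi\le m$ and $\varphi(0)=1$. We write $\varphi_l=\varphi(\mu_l)$. Let $\eta(b)$ be the minimum of $\|b-As\|/\|b\|$ over the subspace, and let $\sigma(b)$ be the infimum of $\|b-As\|/\|s\|$. Since $d>m$, we have $\max_l|\varphi_l|\ge c$, so $\eta(b)\ge c\,\omega(b)$.

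**Lemma 2.1.** *Suppose that $\eta=\eta(b)\le1/(3\kappa)$. Then $\sigma=\sigma(b)\le\mu_1/2$, $\sigma\asymp\mu_1\eta$, and the infimum is attained at a unique $s$. Let $R(b)=b-As=\varphi(A)b$. Then*

$$
\|s-\bar s\|=O(\eta)\|\bar s\|,\qquad \|R(b)\|=\eta\|b\|(1+O(\eta)),\qquad \sigma\|\bar s\|=\eta\|b\|(1+O(\eta)). \tag{1}
$$

*The constants depend only on an upper bound for $\kappa$. Moreover, every polynomial $f$ with $\deg f\le m$ and $f(0)=0$ satisfies*

$$
\sum_l w_lf(\mu_l)\Big(\varphi_l+\sigma^2\,\frac{1-\varphi_l}{\mu_l^2}\Big)=0. \tag{2}
$$

*Proof.* The GMRES step lies within $\kappa\eta\|\bar s\|$ of $\bar s$. Using it as a competitor gives $\sigma\|\bar s\|\le\eta\|b\|/(1-\kappa\eta)$, and hence $\sigma\le\mu_1/2$.

The quotient $\|b-Ax\|/\|x\|$ tends to infinity as $x\to0$, and its lower limit at infinity is at least $\mu_1$. The infimum is therefore attained. The minimizers are the zeros in $\mathcal K_m(A,b)$ of

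$$
\|b-Ax\|^2-\sigma^2\|x\|^2. \tag{3}
$$

This function is nonnegative and strictly convex on the subspace. It thus has only one zero, and (2) says that its derivative vanishes there.

The remaining estimates follow from the bound on $\sigma$, from $\|s-\bar s\|\le\sigma\|s\|/\mu_1$, and from $\eta\|b\|\le\|R(b)\|=\sigma\|s\|$. $\square$

For affine $F$ the iteration is $b_{k+1}=R(b_k)$. To treat nonlinear $F$, call $b$ **$K$-regular** if $\omega=\omega(b)>0$, $\eta(b)\le1/(3\kappa)$, and

$$
K^{-1}\omega^2\|b\|\le\|P_lR(b)\|\le K\omega\|b\|\qquad\text{for all } l.
$$

The effect of the nonlinearity will be measured by $E(b)=\|b\|^{p/2}\omega(b)^{-3}$.

**Lemma 2.2.** *There is a ball $\mathcal V$ about $y^*$ such that the following holds for each $K$. Let $y\in\mathcal V$, let $b=-F(y)$ be $K$-regular, and let $E(b)$ be sufficiently small. Then the Newton–GMBACK step from $y$ is well defined and leads to a point $y_+\in\mathcal V$. Its backward error $\tilde\sigma$ and the vector $b_+=-F(y_+)$ satisfy*

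$$
\|P_l(b_+-R(b))\|\le CE(b)\|P_lR(b)\|,\qquad
\tilde\sigma\asymp\frac{\|b_+\|}{\|b\|}\asymp\omega,\qquad
E(b_+)\le C\omega^{p/2}E(b).
$$

*The constants and the smallness threshold depend only on $F$, $m$ and $K$.*

*Proof.* By (C1), $F(y)=A(y-y^*)+O(\|y-y^*\|^{1+p})$. Choose $\mathcal V$ so that $\|F(y)\|\asymp\|y-y^*\|$ on it. Then $\tilde A=F'(y)=A+O(\|b\|^p)$.

The smallest singular value of $[b\ Ab\ \dots\ A^{m-1}b]$ is at least $c\omega\|b\|$. Replacing $A$ by $\tilde A$ changes this matrix by $O(\|b\|^{1+p})$. The linear map $Z:A^jb\mapsto\tilde A^jb$ is therefore a bijection between the two Krylov subspaces, and

$$
\|Zx-x\|\le C\delta\|x\|,\qquad \delta=\|b\|^p/\omega=E(b)^2\omega^5 .
$$

Let $q(x)=\|b-Ax\|/\|x\|$, and define $\tilde q$ in the same way with $\tilde A$. Then $|\tilde q(Zx)-q(x)|\le C\delta(1+q(x))$, so $\tilde\sigma=\sigma+O(\delta)$. This is less than the smallest singular value of $\tilde A$. As in Lemma 2.1, $\tilde q$ has a unique minimizer $Zx$.

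We have $q(x)\le\sigma+C\delta\le3\mu_1/4$, so $\|x\|\le4\|b\|/\mu_1$. Strong convexity of (3) gives

$$
(\mu_1^2-\sigma^2)\|x-s\|^2\le(q(x)^2-\sigma^2)\|x\|^2\le C\delta\|b\|^2 .
$$

Thus $y_+-y=s+O(\sqrt\delta\,\|b\|)$. In particular $\|y_+-y^*\|\le C\|b\|\le CE(b)^{2/p}$, so $y_+\in\mathcal V$. It also follows that $b_+=R(b)+O(\sqrt\delta\,\|b\|)$.

Since $\sqrt\delta\le E(b)\omega^2$, regularity gives the first estimate. The second follows from $\sigma\asymp\|R(b)\|/\|b\|\asymp\omega$. Together they give $\omega(b_+)\ge c\omega$, and hence the third. $\square$

For a set $S$ of indices, put $\pi_S(x)=\prod_{i\in S}(1-x/\mu_i)$. The next lemma describes the step when $b$ is concentrated on $m$ eigenspaces.

**Lemma 2.3.** *Let $|S|=m$, $\|b\|=1$ and $\omega(b)>0$. Put $\rho=\|\pi_S(A)b\|$ and $v_j=\pi_S(\mu_j)^2w_j/\rho^2$. If $\rho\le\xi\min_{i\in S}\sqrt{w_i}$ with $\xi$ sufficiently small, then $\varphi_j=\pi_S(\mu_j)(1+O(\xi))$ for $j\notin S$, and*

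$$
w_i\varphi_i=\rho^2\Big(\frac1{\pi_{S\setminus i}(\mu_i)}\sum_{j\notin S}\frac{v_j\mu_j}{\mu_j-\mu_i}-n_i+O(\xi)\Big),\qquad i\in S. \tag{4}
$$

*Proof.* We have $\eta(b)\le\rho\le\xi$, so $\|R(b)\|\le\rho(1+O(\xi))$ by (1). Hence $\varphi_i=O(\xi)$ for $i\in S$. Interpolation at $0$ and at these $m$ eigenvalues shows that the coefficients of $\varphi-\pi_S$ are $O(\xi)$. This proves the first assertion. It also gives $\|R(b)\|=\rho(1+O(\xi))$ and $\sigma^2\|\bar s\|^2=\rho^2(1+O(\xi))$.

Now apply (2) to $f(x)=x\,\pi_{S\setminus i}(x)/(\mu_i\pi_{S\setminus i}(\mu_i))$. This polynomial equals $1$ at $\mu_i$ and vanishes at the other eigenvalues indexed by $S$. For $j\notin S$,

$$
f(\mu_j)=-\frac{\pi_S(\mu_j)}{\pi_{S\setminus i}(\mu_i)}\,\frac{\mu_j}{\mu_j-\mu_i}.
$$

Since $w_j=O(\rho^2)$ for these $j$, we obtain (4). $\square$

**Remark 2.1.** The corresponding formula for GMRES lacks the term $n_i$. This term has no first-order effect on the residual norm. It does change the smallest components of the residual by fixed factors, and those components determine the accuracy of the next step.

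## 3 Superlinear Convergence with a Fixed Krylov Dimension

### 3.1 A Criterion

Partition $\{1,\dots,d\}$ into nonempty sets $I,M,J$ with $|I|=|J|=d-m$. The sets $S=I\cup M$ and $S'=J\cup M$ then have $m$ elements each. We look for iterations that almost annihilate the components in $S$ and in $S'$ alternately. Two overlapping groups of this kind are also used in [15], for a different method.

Let $u$ and $v$ be positive probability vectors on $I$ and $J$, extended by zero, and write $\langle u,\mu^a\rangle=\sum_iu_i\mu_i^a$. Put

$$
\Gamma_i(u,v)=\frac1{\pi_{S\setminus i}(\mu_i)}\sum_{j\in J}\frac{v_j\mu_j}{\mu_j-\mu_i}-\frac{u_i\mu_i^{-2}}{\langle u,\mu^{-2}\rangle},\qquad i\in S.
$$

Define $\Gamma'_j(v,u)$ for $j\in S'$ by exchanging $(I,S,u)$ with $(J,S',v)$. The map $\mathcal T(u,v)=(u^+,v^+)$ is given by

$$
\theta^2u_i^+=\frac{\pi_{S'}(\mu_i)^2\,\Gamma_i(u,v)^2}{u_i}\quad(i\in I),\qquad
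\theta'^2v_j^+=\frac{\pi_S(\mu_j)^2\,\Gamma_j'(v,u^+)^2}{v_j}\quad(j\in J), \tag{5}
$$

where $\theta,\theta'>0$ are chosen so that $u^+$ and $v^+$ have sum one. We call a fixed point of $\mathcal T$ **accelerating** if, at that point,

(a) all $\Gamma_i$ and $\Gamma_j'$ are nonzero, and the derivative of $\mathcal T$ has spectral radius less than one;

(b) $\theta<|\Gamma_l/\Gamma_l'|<1/\theta'$ for all $l\in M$.

When $|I|=1$, the condition on the derivative is void. Condition (b) implies $\theta\theta'<1$.

**Theorem 3.1.** *Suppose that $\mathcal T$ has an accelerating fixed point, and let $\tau=\sqrt{\theta\theta'}$ at that point. Along a nonempty open set of directions, the Newton–GMBACK iterates satisfy*

$$
\sigma_k\asymp\frac{\|y_{k+1}-y^*\|}{\|y_k-y^*\|}\asymp\tau^k,\qquad
\log\|y_k-y^*\|=\tfrac12k^2\log\tau+O(k). \tag{6}
$$

*In particular, they converge $q$-superlinearly and do not terminate.*

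*Proof.* To a vector $b$ with $\omega(b)>0$ we attach the following coordinates, all computed from $b/\|b\|$:

- the vector $u$ of weights $w_i$, $i\in I$, normalized to have sum one;
- the quantities $v$ and $\rho$ of Lemma 2.3;
- the numbers $x_l=\sqrt{w_l}$ and $x_l'=\rho/x_l$, for $l\in M$.

Let $\xi$ be the largest of the $x_l$ and $x'_l$, so that $\rho\le\xi^2$.

Suppose that $(u,v)$ is near the fixed point and $\xi$ is small. Then $\omega(b)\asymp\rho$, and $n_i=u_i\mu_i^{-2}/\langle u,\mu^{-2}\rangle+O(\xi)$ for $i\in S$. For $\|b\|=1$, Lemma 2.3 gives

$$
\|P_jR(b)\|=\rho\sqrt{v_j}\,(1+O(\xi))\quad(j\in J),\qquad
\|P_iR(b)\|=\frac{\rho^2|\Gamma_i|}{\sqrt{w_i}}(1+O(\xi))\quad(i\in S).
$$

Hence $b$ is $K$-regular with a fixed $K$, and Lemma 2.2 applies when $E=E(b)$ is small. Compute the coordinates of $b_+$ with the roles of $I$ and $J$ exchanged. Up to factors $1+O(\xi+E)$, one step acts as

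$$
(u,\ v,\ \rho,\ x_l,\ x_l')\mapsto\big(v,\ u^+,\ \theta\rho,\ |\Gamma_l|x_l',\ \theta x_l/|\Gamma_l|\big).
$$

The same calculation applies to $b_+$. Up to factors of the same kind, two steps therefore act as

$$
(u,\ v,\ \rho,\ x_l,\ x_l')\mapsto\Big(u^+,\ v^+,\ \theta\theta'\rho,\ \theta\Big|\frac{\Gamma_l'}{\Gamma_l}\Big|x_l,\ \theta'\Big|\frac{\Gamma_l}{\Gamma'_l}\Big|x_l'\Big). \tag{7}
$$

By (a), $\mathcal T$ is a contraction near the fixed point in a suitable norm. Let $D$ be the distance from $(u,v)$ to the fixed point in that norm. By (7), (b) and Lemma 2.2, there is $q<1$ such that the values after two steps satisfy

$$
D''\le qD+C(\xi+E),\qquad \xi''\le q\xi,\qquad E''\le qE,
$$

provided that $D,\xi,E$ are small. Choose $D_0$ small, and then $\xi_0$ much smaller. The set $\{D<D_0,\ \xi<\xi_0,\ E<\xi_0\}$ is then invariant under double steps, and $D,\xi,E$ tend to zero geometrically on it.

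The errors in (7) are thus summable, and $\omega(b_k)\asymp\tau^k$. Lemma 2.2 now gives (6).

Finally, the directions $h$ for which $Ah$ has $D<D_0$ and $\xi<\xi_0$ form a nonempty open set. For such $h$, the vector $-F(y^*+th)$ lies in the invariant set for all small $t>0$. $\square$

Let

$$
\ell_i=\prod_{l\ne i}\frac{\mu_l}{\mu_l-\mu_i}
$$

be the values at the origin of the Lagrange basis polynomials of the spectrum. Their sum is $1$, their signs alternate, and $\ell_1>1$.

**Corollary 3.1.** *Let $d=m+1\ge3$. Suppose that, for some $i\ne j$, both $\ell_i$ and $\ell_j$ exceed $1/2$ and differ from $1$. Then (6) holds along a nonempty open set of directions, with $\tau^2=|1-1/\ell_i|\,|1-1/\ell_j|$.*

*Proof.* Take $I=\{i\}$ and $J=\{j\}$. Then $\Gamma_i=\ell_i-1$, $\Gamma'_j=\ell_j-1$, and $\Gamma_l=\Gamma_l'=\ell_l$ for $l\in M$. Also $\pi_{S'}(\mu_i)=1/\ell_i$ and $\pi_S(\mu_j)=1/\ell_j$. Hence $\theta=|1-1/\ell_i|$ and $\theta'=|1-1/\ell_j|$ lie in $(0,1)$. $\square$

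### 3.2 Subspaces of About Half the Full Dimension

In Corollary 3.1, one more Krylov vector would solve the limiting linear system exactly. The next result shows that $m=\lceil d/2\rceil+1$ can already be enough.

**Theorem 3.2.** *Let $m+1\le d\le2m-2$. There is a nonempty open set of positive spectra $(\mu_1,\dots,\mu_d)$ that admit an accelerating fixed point. For every $F$ satisfying* (C1) *and* (C2) *with such a spectrum, (6) holds along a nonempty open set of directions, for some $\tau\in(0,1)$.*

We start from Corollary 3.1 and repeatedly add a pair of large, nearly equal eigenvalues. Each pair raises $d$ by two and $m$ by one. Adding distant eigenvalues to increase a restart length is also a device of [9].

*Proof.* **Step 1: a planar map.** For positive parameters $\theta,\theta',\chi,\psi,a$ and a sign $\epsilon=\pm1$, consider

$$
U^+=\frac{(V+aU+\epsilon)^2}{\theta^2U},\qquad V^+=\frac{(U^+-\chi aV-\epsilon\psi)^2}{\theta'^2V}. \tag{8}
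$$

Let $\mathcal O$ be the set of quadruples $(\theta,\theta',\chi,\psi)$ with the following property: for each sign $\epsilon$ there is $a>0$ such that (8) has a fixed point with $U,V>0$ at which the derivative has spectral radius less than one. By the implicit function theorem, $\mathcal O$ is open. We claim that

$$
(\theta,\theta',4/\theta^2,1)\in\mathcal O\qquad\text{whenever } \theta,\theta'\in(0,1). \tag{9}
$$

Take $\chi=4/\theta^2$, $\psi=1$ and $a=\theta(1-\epsilon t)/2$, with $t>0$ small. Put $\alpha=\theta-a$ and $\beta=\chi a+\epsilon\theta'$. As $t\to0$,

$$
\alpha\to\theta/2<1,\qquad \beta\to2/\theta+\epsilon\theta'>1,\qquad \epsilon(\alpha\beta-1)\to\theta\theta'/2>0.
$$

The numbers

$$
U=\frac{\epsilon(\beta-1)}{\alpha\beta-1},\qquad V=\frac{\epsilon(1-\alpha)}{\alpha\beta-1}
$$

are therefore positive. They satisfy $\theta U=V+aU+\epsilon$ and $\epsilon\theta'V=U-\chi aV-\epsilon$, so they form a fixed point. In terms of the variations $(r,r')$ of $(\log U,\log V)$, the linearization there is

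$$
r_+=\Big(\frac{2a}\theta-1\Big)r+\frac{2V}{\theta U}r',\qquad
r'_+=-\Big(1+\frac{2\epsilon\chi a}{\theta'}\Big)r'+\frac{2\epsilon U}{\theta'V}r_+ .
$$

Its determinant and trace satisfy

$$
\det=\epsilon t\Big(1+\frac{2\epsilon\chi a}{\theta'}\Big),\qquad
1-\operatorname{tr}+\det=\frac{4\epsilon(\alpha\beta-1)}{\theta\theta'},\qquad
1+\operatorname{tr}+\det=\frac{4\epsilon(1-\chi a^2)}{\theta\theta'}.
$$

Here $\epsilon(1-\chi a^2)=2t-\epsilon t^2>0$. For small $t$ we thus have $|\det|<1$ and $|\operatorname{tr}|<1+\det$. Both eigenvalues lie inside the unit circle, which proves (9).

**Step 2: adding a pair.** To an accelerating fixed point $(u^0,v^0)$ we associate its values $\theta,\theta'$ and

$$
g=\frac{\prod_{i\in I}\mu_i}{\prod_{j\in J}\mu_j},\qquad
\chi=\frac{\langle u^0,\mu^{-2}\rangle}{g\langle v^0,\mu^{-2}\rangle},\qquad
\psi=\frac{\langle u^0,\mu\rangle}{g\langle v^0,\mu\rangle}.
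$$

Suppose that such a point is given for some $(m,d)$ with $m\ge3$, and that $(\theta,\theta',\chi,\psi)\in\mathcal O$. We construct one with the same properties for $(m+1,d+2)$.

Let $\epsilon=(-1)^m$, and take the corresponding $a$ from the definition of $\mathcal O$. For large $X$ put

$$
\delta=\epsilon a\,X^{2-m}\langle u^0,\mu^{-2}\rangle\prod_{l\in S'}\mu_l,\qquad X'=\frac X{1+\delta},\qquad \delta'=\frac\delta{1+\delta}.
$$

Since $m\ge3$, we have $\delta\to0$ as $X\to\infty$. Add the eigenvalue $X$ to the group $I$, and $X'$ to the group $J$. Write the enlarged probability vectors as $\tilde u=((1-u_*)u,u_*)$ and $\tilde v=((1-v_*)v,v_*)$, where

$$
u_*=g\langle v^0,\mu\rangle\frac{|\delta|}X\,U,\qquad v_*=\langle v^0,\mu\rangle\frac{|\delta|}X\,V.
$$

Keep $I,J,S,S'$ for the old sets. For the two new indices, the products $\pi\Gamma$ that are squared in (5) are exactly

$$
\frac{\pi_{S'}(X)}{\pi_S(X)}\Big(v_*+\delta\sum_{j\in J}\frac{\tilde v_j\mu_j}{X-\mu_j}\Big)+\frac{\delta\,\pi_{S'}(X)}{X^2\langle\tilde u,\mu^{-2}\rangle}\,u_*
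$$

and

$$
\frac{\pi_S(X')}{\pi_{S'}(X')}\Big(u_*^+-\delta'\sum_{i\in I}\frac{\tilde u_i^+\mu_i}{X'-\mu_i}\Big)-\frac{\delta'\,\pi_S(X')}{X'^2\langle\tilde v,\mu^{-2}\rangle}\,v_* .
$$

As $X\to\infty$, the quotient $\pi_{S'}/\pi_S$ tends to $g$. At $(u,v)=(u^0,v^0)$, the coefficients of the last terms tend to $a$ and $\chi a$, respectively. The new indices contribute $O(|\delta|/X)$ to the normalizations in (5). For the old indices, $\Gamma$, $\Gamma'$ and the polynomial factors tend to their old values.

In the coordinates $(u,v,U,V)$, the enlarged map is therefore a rational function of the coordinates and of $1/X$, regular at $1/X=0$. At $1/X=0$, its $(u,v)$ component is the old map $\mathcal T$, which does not involve $(U,V)$. Over $(u^0,v^0)$, its $(U,V)$ component is (8). This limiting map has a fixed point at which the derivative is block triangular, with spectral radius less than one.

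The fixed point persists for large $X$. The two new products are nonzero there because $U,V>0$. The other requirements in (a) and (b) hold by continuity. Since $Xu_*$ and $X'v_*$ are $O(\delta)$, the new quadruple tends to the old one, and so it lies in $\mathcal O$ for large $X$.

**Step 3: the starting spectrum.** Take $(\mu_1,\dots,\mu_4)=(9,15,16,84)$, with $I=\{1\}$ and $J=\{3\}$. Then $\ell_1=32/5$ and $\ell_3=405/17$. The proof of Corollary 3.1 gives an accelerating fixed point with

$$
\theta=\frac{27}{32},\qquad \theta'=\frac{388}{405},\qquad \chi=\Big(\frac{16}9\Big)^3=\frac4{\theta^2},\qquad \psi=1.
$$

By (9), its quadruple lies in $\mathcal O$.

For the given $(m,d)$, let $m_0=2m+1-d\ge3$. Add $m_0-3$ distinct large eigenvalues to the group $M$. This leaves $\chi,\psi$ unchanged and changes $\ell_1,\ell_3$ arbitrarily little. We obtain an accelerating fixed point for $(m_0,m_0+1)$ whose quadruple lies in $\mathcal O$. Applying Step 2 exactly $d-m-1$ times brings us to $(m,d)$.

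An accelerating fixed point persists under small changes of the spectrum, so the set of admissible spectra is open. Theorem 3.1 completes the proof. $\square$

**Remark 3.1.** The bound $2m-2$ is within two of the limit for this alternating mechanism. Suppose that $F$ is affine, that the convergence is superlinear, and that no spectral component ever vanishes. If the residual polynomials converge along the even and along the odd steps, then every $\mu_l$ is a zero of one of the two limits. Otherwise its component would decay only geometrically. Hence $d\le2m$.

## 4 Jacobians with $m+1$ Distinct Eigenvalues

In this section $d=m+1\ge3$, and $\Lambda=\sum_l|\ell_l|$. The only constraint on the values of a residual polynomial is now $\sum_l\ell_l\varphi_l=1$. For $\omega(b)>0$, the Cauchy–Schwarz inequality gives

$$
\eta(b)^2\|b\|^2=\Big(\sum_l\frac{\ell_l^2}{w_l}\Big)^{-1},\qquad \eta(b)\le\frac1\Lambda,\qquad \eta(b)\asymp\omega(b). \tag{10}
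$$

Formula (4) has an exact counterpart.

**Lemma 4.1.** *If $\omega(b)>0$ and $\eta=\eta(b)\le1/(3\kappa)$, then $\sum_lw_l\varphi_l=0$ and*

$$
w_l\varphi_l=\gamma(\ell_l-\nu_l),\qquad \gamma=\sigma^2\bar s^{\,t}s>0,\qquad
\nu_l=\frac{\bar s^{\,t}P_ls}{\bar s^{\,t}s}=\frac{n_l(1-\varphi_l)}{\sum_jn_j(1-\varphi_j)}. \tag{11}
$$

*Here $\gamma=\eta^2\|b\|^2(1+O(\eta))$ and $\nu_l=n_l+O(\eta)$, with constants that depend only on an upper bound for $\kappa$.*

*Proof.* The vectors $(f(\mu_l))_l$ in (2) fill the hyperplane orthogonal to $(\ell_l)_l$. Hence $w_l\varphi_l+\sigma^2\bar s^{\,t}P_ls=\gamma\ell_l$ for some $\gamma$. Taking $f=1-\varphi$ in (2) gives
$$\sum_lw_l\varphi_l=\|R(b)\|^2-\sigma^2\|s\|^2=0.$$
Summation over $l$ now identifies $\gamma$. It is positive because $\|s-\bar s\|\le\|s\|/2$. The estimates follow from (1). $\square$

The weights of $R(b)$ are thus $\gamma^2(\ell_l-\nu_l)^2/w_l$.

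### 4.1 Arbitrary Spectra

**Theorem 4.1.** *Let $F(y)=A(y-y^*)$ and $d=m+1\ge3$. There is $\tau<1$ such that*

$$
\|y_{k+1}-y^*\|\le C\tau^k\|y_k-y^*\|
$$

*whenever $y_0-y^*$ makes a sufficiently small angle with the eigenspace of $\mu_1$. Finite termination is allowed.*

*Proof.* Put $V_l=\mu_l^2w_l/w_1$ and $V=\sum_{l\ge2}V_l$, and suppose that $V$ is small. If $\omega(b)=0$, then $\bar s\in\mathcal K_m(A,b)$ and the step is exact.

Otherwise $\eta(b)=O(\sqrt V)$, so $\nu_1=1+O(\sqrt V)$ and $\nu_l=O(\sqrt V)$ for $l\ge2$. Up to factors $1+O(\sqrt V)$, the weights of $R(b)$ are $\gamma^2(\ell_1-1)^2/w_1$ for $l=1$ and $\gamma^2\ell_l^2/w_l$ for $l\ge2$. They are all positive, and $\omega(R(b))=O(\sqrt V)$. In the next step, therefore,

$$
\nu_1'=O(\sqrt V),\qquad \nu_l'=\frac{\ell_l^2}{V_lW}+O(\sqrt V)\quad(l\ge2),\qquad\text{where } W=\sum_{l\ge2}\frac{\ell_l^2}{V_l}.
$$

Since $\sum_{l\ge2}\ell_l=1-\ell_1$, the value of $V$ after two steps is

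$$
\begin{aligned}
V''&=\Big(1-\frac1{\ell_1}\Big)^2\sum_{l\ge2}V_l\Big(1-\frac{\ell_l}{V_lW}\Big)^2+O(V^{3/2})\\
&=\Big(1-\frac1{\ell_1}\Big)^2\Big(V+\frac{2\ell_1-1}W\Big)+O(V^{3/2}).
\end{aligned}
$$

By Cauchy–Schwarz, $VW\ge(\Lambda-\ell_1)^2$. Hence $V''\le qV+O(V^{3/2})$, where

$$
q=\Big(1-\frac1{\ell_1}\Big)^2\Big(1+\frac{2\ell_1-1}{(\Lambda-\ell_1)^2}\Big).
$$

This expression equals one if $\Lambda-\ell_1$ is replaced by $\ell_1-1$. Because $\ell_2<0<\ell_3$, we have $\Lambda-\ell_1>\ell_1-1$, so $q<1$.

Thus $V$ decreases geometrically along the even steps, and $\omega(b_k)=O(\tau^k)$ for some $\tau<1$. The conclusion follows from (1) and (10). $\square$

### 4.2 Almost All Directions

**Theorem 4.2.** *For each $\bar\kappa>1$ there is a number $\Lambda_0$, independent of $m$ and $N$, with the following property. Suppose that $d=m+1\ge3$, $\kappa\le\bar\kappa$, $\Lambda\ge\Lambda_0$, and $|\ell_l|\ge2$ for all $l$. Then there is $\tau<1$ such that, along almost every direction, the Newton–GMBACK iterates satisfy*

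$$
0<\sigma_k\asymp\frac{\|y_{k+1}-y^*\|}{\|y_k-y^*\|}=O(\tau^k).
$$

In logarithmic coordinates, double steps push apart the components with $\ell_l>0$ and pull together those with $\ell_l<0$. We show that only a null set of orbits avoids the first effect.

*Proof.* Scale $F$ so that $\mu_1=1$. In Steps 1–4 all constants depend only on $\bar\kappa$, and $\Lambda$ is large in terms of them. Let $\varepsilon_l$ be the sign of $\ell_l$, let $I_\pm=\{l:\varepsilon_l=\pm1\}$, and let $\Lambda_\pm=\sum_{l\in I_\pm}|\ell_l|=(\Lambda\pm1)/2$.

**Step 1: logarithmic coordinates.** By (10) and (11),

$$
|\varphi_l|\le\big(1+O(1/\Lambda)\big)\frac{|\ell_l|+1}{\ell_l^2}\le\frac45 .
$$

Hence $0<\nu_l\le1$ and $\nu_l\asymp w_l/\|b\|^2$.

Put $z_l=\log(w_l/|\ell_l|)$. Adding a constant to all $z_l$ only rescales $b$. Up to such a constant, $R$ acts as

$$
Tz=-z-G(z),\qquad G_l(z)=-2\log(1-\nu_l/\ell_l).
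$$

We have $|G_l|<2$ and

$$
\varepsilon_lG_l(z)\asymp\zeta_l(z),\qquad\text{where } \zeta_l(z)=\frac{e^{z_l}}{\sum_j|\ell_j|e^{z_j}}. \tag{12}
$$

**Step 2: a dichotomy.** Let $z'$ satisfy $\|z'+z\|_\infty\le3$, and put $H=G(z)-G(z')$ and $z''=z+H$. The choice $z'=Tz$ gives $z''=T^2z$.

By (12), there is a constant $D\ge16$ such that

$$
\varepsilon_i(H_i-H_j)\ge c\big(\zeta_i(z)+\zeta_j(-z)\big)\qquad\text{if } \varepsilon_i=\varepsilon_j \text{ and } z_i-z_j\ge D/2. \tag{13}
$$

For every pair we have $|H_i-H_j|\le D/4$. Let $W_\pm$ be the difference between the largest and the smallest entry of $z$ on $I_\pm$, and let $W''_\pm$ be the same for $z''$. With $c_0=c/\Lambda$ for a suitable $c$, we claim:

(i) if $W_+\ge\max(W_-,D)$, then $W_+''\ge W_++c_0$;

(ii) if $W_-\ge\max(W_+,D)$, then $W_-''\le W_--c_0$;

(iii) in all cases, $W''_-\le\max(W_-,D)$.

To see this, note that a class whose $W$ is at least that of the other contains an index at which $\max z$ or $\min z$ is attained. Also, the right side of (13) is at least $c_0$ if $z_i\ge\max z-D/2$ or $z_j\le\min z+D/2$.

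Applying (13) to the extreme pair of $I_+$ gives (i). For (ii), apply it to all pairs in $I_-$ with $z_i-z_j\ge W_--D/2$. The other differences remain below $W_--D/4$. For (iii), differences of at least $D/2$ decrease, and the others remain below $3D/4$.

Put $\Psi=W_+-\max(W_-,D)$. By (i) and (iii),

$$
\Psi(z)>0\quad\Longrightarrow\quad\Psi(z'')\ge\Psi(z)+c_0. \tag{14}
$$

If instead $\Psi\le0$ along a whole orbit of $T^2$, then (ii) and (iii) show that the orbit eventually stays in the convex set

$$
\mathcal B=\{z: W_+\le D,\ W_-\le D\}.
$$

**Step 3: the map on $\mathcal B$.** Define $\mathcal B'$ in the same way with $D+4$ in place of $D$. It contains $\mathcal B$ and $T\mathcal B$, and $\zeta_l(\pm z)=O(1/\Lambda)$ on it. Write $O_1(t)$ for a function that is bounded by $Ct$ and is $Ct$-Lipschitz in the maximum norm.

The function $\log\sigma^2$ is $2$-Lipschitz in $z$, because this holds for the logarithm of the squared backward error of each fixed polynomial. Hence $\sigma^2=O_1(\Lambda^{-2})$. Solving (11) for $\varphi_l$ and using $\sum_lw_l\varphi_l=0$, we get

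$$
\varphi_l=\frac{\varepsilon_l\gamma e^{-z_l}\mu_l^2-\sigma^2}{\mu_l^2-\sigma^2},\qquad
\gamma\Big(1+\sigma^2\sum_j\frac{\ell_j}{\mu_j^2-\sigma^2}\Big)=\sigma^2\sum_j\frac{w_j}{\mu_j^2-\sigma^2}.
$$

The bracket is $1+O_1(1/\Lambda)$, so $\log\gamma$ is $C$-Lipschitz. By (10), $\gamma e^{-z_l}\asymp\zeta_l(-z)$. Consequently $\varphi_l=O_1(1/\Lambda)$ on $\mathcal B'$.

The functions $\log n_l$ are $2$-Lipschitz, and $n_l/|\ell_l|\asymp\zeta_l$. It follows that on $\mathcal B'$

$$
\nu_l=n_l\big(1+O_1(1/\Lambda)\big),\qquad G_l=\frac{2n_l}{\ell_l}+O_1(\Lambda^{-2})=O_1(1/\Lambda).
$$

For $z\in\mathcal B$ we then have $n_l(Tz)=n_l(-z)(1+O_1(1/\Lambda))$, and so

$$
(T^2z)_l=z_l+\frac2{\ell_l}\big(n_l(z)-n_l(-z)\big)+O_1(\Lambda^{-2}). \tag{15}
$$

**Step 4: the exceptional set is null.** We use an invariant quadratic cone, a standard tool of hyperbolic dynamics. Define the norm $|x|^2=\Lambda^{-1}\sum_l|\ell_l|x_l^2$, which satisfies $|x|\le\|x\|_\infty\le\sqrt\Lambda\,|x|$.

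Let $z,\tilde z\in\mathcal B$. After adding a constant to $\tilde z$, we can write

$$
\delta=\tilde z-z=x+\beta\mathbf 1_+,\qquad x=x_++x_-.
$$

Here $\mathbf 1_+$ is the indicator of $I_+$, and $x_\pm$ is supported on $I_\pm$ and has mean zero for the weights $|\ell_l|$. By (15), a double step adds to $\delta$ the vector $\Delta$ with entries

$$
\Delta_l=\frac2{\ell_l}(\Sigma\delta)_l+O(\Lambda^{-3/2}|\delta|).
$$

The matrix $\Sigma$ is the average, over the segment from $z$ to $\tilde z$, of the sum of the covariance matrices $\operatorname{diag}(n)-nn^t$ at a point and at its negative. It has the properties

$$
\Sigma\mathbf 1=0,\qquad |a^t\Sigma a'|\le C|a|\,|a'|\ \text{ for all } a,a',\qquad x^t\Sigma x\ge c|x|^2. \tag{16}
$$

The first is immediate, and the second follows from $n_l\le C|\ell_l|/\Lambda$. For the third, take a point of $\mathcal B$ whose maximum is attained on $I_+$; the other case is symmetric. Its entries on $I_+$ are within $D$ of the maximum, and those on $I_-$ are within $D$ of the minimum. So $n_l\ge c|\ell_l|/\Lambda$ holds on $I_+$ at that point, and on $I_-$ at its negative. The two variances of $x$ are then at least $c|x_+|^2$ and $c|x_-|^2$.

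By (16), $|\Delta|=O(|\delta|/\Lambda)$. The increment of $\beta$ is the difference of the weighted means of $\Delta$ on the two classes. It equals

$$
2\Big(\frac1{\Lambda_+}-\frac1{\Lambda_-}\Big)\mathbf 1_+^t\Sigma\delta+O(\Lambda^{-3/2}|\delta|)=O(\Lambda^{-3/2}|\delta|).
$$

The increment of $|x_+|^2-|x_-|^2$ is

$$
\frac4\Lambda x^t\Sigma\delta+O(\Lambda^{-3/2}|\delta|^2)\ \ge\ \frac{c_1|x|^2-C_1|x||\beta|}\Lambda-C\Lambda^{-3/2}|\delta|^2 .
$$

Put $K_1=\max(1,2C_1/c_1)$ and $Q=|x_+|^2-|x_-|^2-K_1^2\beta^2$. If $Q>0$, then $|\beta|\le|x|/K_1$ and $|\delta|\le2|x|$. For large $\Lambda$, a double step then increases $Q$ by at least $c_1|x|^2/(4\Lambda)\ge c_1Q/(4\Lambda)$. On the other hand, $Q\le4D^2$ for any two points of $\mathcal B$. Two orbits that remain in $\mathcal B$ forever must therefore have $Q\le0$.

Let $\mathcal N$ be the closed set of points whose whole $T^2$-orbit lies in $\mathcal B$. Since $d\ge3$, the class $I_+$ has at least two elements, so there is a nonzero vector of the form $x_+$. Every line parallel to it meets $\mathcal N$ at most once. By Fubini's theorem, $\mathcal N$ is null.

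The map $T$ is real analytic. Indeed, the minimum of $\|b-As\|^2-\lambda\|s\|^2$ over the Krylov subspace is analytic in $(\lambda,z)$ for $\lambda<\mu_1^2$. It vanishes at $\lambda=\sigma^2$, with derivative $-\|s\|^2\ne0$ in $\lambda$, so the implicit function theorem applies. By Step 3, the derivative of $T$ is nonsingular in the interior of $\mathcal B$, and hence almost everywhere. Preimages of null sets under $T$ are thus null.

Together with Step 2, this proves that $\Psi(T^{2n}z)\to\infty$ for almost every $z$.

**Step 5: the nonlinear iteration.** Constants may now depend on $F$. By (10), (11) and $|\nu_l/\ell_l|\le1/2$, every $b$ with $\omega(b)>0$ is $K$-regular for one fixed $K$. Up to an additive constant, Lemma 2.2 gives

$$
z(b_+)=Tz(b)+O(E(b)).
$$

In particular, $\omega(b_+)\asymp\omega(b)\le Ce^{-\Psi(z(b))/2}$. Choose $\Psi_0>0$ so large that, by the last estimate of Lemma 2.2, $E$ does not increase in either of the two steps that follow a point with $\Psi>\Psi_0$.

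The map $h\mapsto z(Ah)$ is a submersion on an open set of full measure. For almost every $h$ there is therefore an $n$ with $\Psi(T^{2n}z(Ah))>\Psi_0$. Start from $y^*+th$. As $t\to0$, induction on $k\le2n$ shows that $E(b_k)\to0$ and that $z(b_k)\to T^kz(Ah)$ modulo constants. For small $t$, then, $\Psi(z(b_{2n}))>\Psi_0$ and $E(b_{2n})$ is as small as we wish.

For even $k\ge2n$, apply (14) with $z=z(b_k)$ and $z'=z(b_{k+1})$. By induction,

$$
\Psi(z(b_{k+2}))\ge\Psi(z(b_k))+c_0-CE(b_k)\ge\Psi(z(b_k))+c_0/2 .
$$

Hence $0<\omega(b_k)=O(e^{-c_0k/8})$, and Lemma 2.2 gives the conclusion. $\square$

**Corollary 4.1.** *There is an absolute constant $\kappa_0>1$ such that the conclusion of Theorem 4.2 holds whenever $d=m+1\ge3$ and $\kappa\le\kappa_0$.*

*Proof.* Take $\bar\kappa=2$ and use $|\ell_l|\ge(\kappa-1)^{-m}$. $\square$

**Remark 4.1.** The restriction $m\ge2$ is necessary. For $m=1$, the GMBACK step is $(b^tb/b^tAb)\,b$. On affine problems this is steepest descent, which converges only linearly unless it terminates [5], [6].

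## 5 The Newton–GMRES and Newton–MINPERT Methods

Let $r$ be the GMRES residual for $As=b$, and suppose that $r\ne0$. We use the inequality

$$
\eta(r)\ge\eta(b), \tag{17}
$$

which is the symmetric case of the theorem of Vecharynski and Langou [7]. It holds because $r\perp A\mathcal K_m(A,b)$ implies $b^t\varphi(A)r=\|r\|^2$ for every residual polynomial $\varphi$. The next result carries it over to nonlinear problems.

**Proposition 5.1.** *Let $h$ have nonzero projections on at least $m+1$ eigenspaces of $A$, so that $\eta_0=\eta(Ah)>0$. Along $h$, the Newton–GMRES and Newton–MINPERT iterates converge to $y^*$ and satisfy*

$$
\|F(y_{k+1})\|\ge\tfrac12\eta_0\|F(y_k)\|,\qquad k=0,1,\dots
$$

*Proof.* The function $\eta$ is upper semicontinuous, so the unit vectors with $\eta\ge\eta_0/2$ form a compact set. The Krylov matrix has full rank on this set. Near it, the GMRES step depends smoothly on the matrix and on $b$, and $\eta$ is Lipschitz.

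The MINPERT minimum $\lambda$ is at most $\|b\|^2$, as one sees by taking $s=0$ (compare [1, Proposition 4.3]). For small $b$ it is therefore attained. In an orthonormal Krylov basis, the minimizer solves the GMRES normal equations with their matrix shifted by $-\lambda I$. The two steps thus differ by $O(\|b\|^3)$.

For either method, as long as $\eta(b_k)\ge\eta_0/2$, the vector $b_{k+1}$ is within $O(\|b_k\|^{1+p})$ of the GMRES residual for $As=b_k$. Using (17) and $\eta\le(\kappa-1)/(\kappa+1)$, we get

$$
\eta(b_{k+1})\ge\eta(b_k)-C\|b_k\|^p,\qquad \|b_{k+1}\|\le q\|b_k\|
$$

for some $q<1$. The total loss in $\eta$ is $O(t^p)$. For small $t$, induction gives $\eta(b_k)\ge3\eta_0/4$ for all $k$, and the claim follows. $\square$

## 6 Examples

**Example 6.1.** Let $F$ satisfy (C1) with $F'(y^*)=\operatorname{diag}(2,3,4)$, and let $m=2$. Then $(\ell_1,\ell_2,\ell_3)=(6,-8,3)$. By Corollary 3.1, along an open set of directions,

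$$
\sigma_k\asymp(5/9)^{k/2},\qquad \|y_k-y^*\|=(5/9)^{k^2/4+O(k)}.
$$

Along the same directions, Newton–GMRES and Newton–MINPERT converge only linearly.

**Example 6.2.** For fixed $a>1$, consider the system of Bratu type

$$
F_i(y)=2y^{(i)}-y^{(i-1)}-y^{(i+1)}+2(a-1)\big(e^{y^{(i)}}-1\big),\qquad i=1,\dots,N,
$$

with $y^{(0)}=y^{(N+1)}=0$ and $m=N-1$. At $y^*=0$ the eigenvalues are $2(a-\cos\phi_j)$, where $\phi_j=j\pi/(N+1)$. Hence $\kappa<(a+1)/(a-1)$, and

$$
|\ell_j|=\frac{U_N(a)\sin^2\phi_j}{(N+1)(a-\cos\phi_j)},
$$

where $U_N$ is the Chebyshev polynomial of the second kind. These numbers grow exponentially with $N$, uniformly in $j$. Theorem 4.2 therefore gives superlinear convergence along almost every direction for all large $N$. Taking $a$ close to $1$ shows that the theorem covers problems with arbitrarily large condition numbers.

## 7 Conclusions

For a symmetric positive definite Jacobian, the choice of which backward error to minimize can change the order of convergence. With a fixed Krylov dimension $m<d$, Newton–GMRES and Newton–MINPERT converge linearly along almost every direction. Newton–GMBACK can converge superlinearly with $m$ as small as $\lceil d/2\rceil+1$. In the setting of Theorem 3.1 its backward errors decrease geometrically, so the convergence is superlinear but has no order greater than one.

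The spectra constructed for $d>m+1$ contain very large, nearly equal eigenvalues, and we have not estimated the size of the corresponding sets of directions. The results are consistent with the experiments in [1], where the Jacobians are nonsymmetric and $m$ is far below $N/2$. We do not know whether an open set of superlinear directions can exist for $d\ge2m-1$ and $d>m+1$, or whether Theorem 4.2 holds without its conditions on the $\ell_l$.
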